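# Optimal Training Horizon of Spectral Recursions in Stable Filtering Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learned filter is fitted on trajectories of $K$ steps and then run indefinitely. We determine how small $K$ can be for the recursion underlying the recurrent neural network spectral method of Sun, Chen and Yau. For accuracy $\epsilon$ and filter memory $\tau$, the usual stability argument asks for $K\approx\tau\log(1/\epsilon)$. We show that if the normalization constant of the recursion is fitted together with its output, then under a Hilbert–Schmidt bound the optimal horizon has order $\log(\tau/\epsilon)/\log\log(\tau/\epsilon)$. For fixed $\tau$ the leading constant is exactly $2$, and for Gaussian systems of fixed dimension $d$ the order drops to $(\log(1/\epsilon)/\log\log(1/\epsilon))^{d/(d+1)}$. If only the output is fitted, a horizon of order $\tau/\log\tau$ is necessary. The main tool is an extrapolation inequality for infinite-dimensional filters that needs no rank, observability or mixing condition.

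*Key words:* Nonlinear filtering, Spectral method, Filtering stability, Length generalization, Hidden Markov model

## 1 Introduction

The optimal filter of a nonlinear system is usually infinite-dimensional, and it is now common to replace it by a recursion fitted to simulated data. Universal approximation theorems show that good recursions exist, on finite intervals [6] and, under further conditions, for all time [2]. They do not say whether a recursion that fits short trajectories is one of the good ones.

The recurrent neural network spectral method (RNNSM) of Sun, Chen and Yau [14] relies on short trajectories in two ways. Its basis is generated by the first $K$ steps of the filter, and its network is trained on a finite interval and used afterwards. Both are explained in [14] by stability. If the filter forgets its initial value like $e^{-k/\tau}$, this explanation requires $K\approx\tau\log(1/\epsilon)$. The same scale governs the truncation of stable recurrent models [10].

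In this paper we ask: *must the training trajectories be as long as the memory of the filter?*

Earlier results on extrapolation from short sequences rely on finite or linear structure. Two hidden Markov models with $N$ and $N'$ states that agree exactly for $N+N'-1$ steps agree forever [13], and related bounds for other finitely described classes are given in [5]. Approximate agreement on three observations can be propagated under a rank condition, with constants depending on a smallest singular value [8], and for weakly dependent two-state models [1]. Length generalization for linear dynamical systems is studied in [9]. For a general nonlinear filter the rank is infinite and there is no smallest singular value, so these results do not apply.

Our answer has three parts.

1. Two filters of bounded size that agree for $K$ steps agree approximately for $K^{cK}$ steps. The estimate tolerates training error, and it does not involve the dimension or the stability of either filter (Theorem 1).
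2. For stable filters we find the optimal horizon for accuracy at all times. It is exponentially shorter than the memory (Theorem 2).
3. This gain requires fitting the normalization constant, which the loss function of [14] ignores. With that loss, the horizon must be almost as long as the memory (Theorem 2(iii)).

Two ideas in the proofs come from elsewhere. Lemmas 1 and 3 adapt the product estimates behind the superlinear convergence of Krylov methods [11, 15]. The last part of the proof of Lemma 2 is a diagonal rescaling in the spirit of the matrix inequalities of Bochi [3] and Morris [12], whose constants depend on the dimension. Our main step is a reduction to a bounded number of blocks, each of which may be infinite-dimensional.

Section 2 describes the filters, and Section 3 defines the training horizon. Section 4 states the results and derives the upper bounds from three lemmas. Section 5 proves the lower bounds, Section 6 contains the remaining proofs, and Section 7 concludes.

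We write $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm, $\|\cdot\|_1$ for the $L^1$ norm, and $\varrho(t)=\log t/\log\log t$. The positive constants $c,C$ may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

## 2 Preliminaries

The system of [14], with whitened noises and time starting at $0$, is
$$
x_{k+1}=\varphi(x_k)+\Gamma(x_k)\xi_k,\qquad y_{k+1}=h(x_{k+1})+\zeta_{k+1}. \tag{1}
$$
Here $x_k\in\mathbb R^d$, $y_k\in\mathbb R^m$, and $\xi_k,\zeta_k$ are independent standard Gaussian vectors. The aim is to compute $\hat f_k=\mathbb E[f(x_k)\mid y_1,\dots,y_k]$ for a test function with $|f|\le1$.

Let $P$ be the prediction operator on densities, with kernel $P(x'|x)$, and let $g(y|x)$ be the observation density. The unnormalized conditional density is updated by the linear operator $A(y)v=g(y|\cdot)\,Pv$. The following definition covers both this exact filter and finite-dimensional learned ones.

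**Definition 1.** A *spectral recursion* $\mathcal S$ consists of a separable real Hilbert space $\mathcal H$, a measurable family $A(y)$ of bounded operators on it, and vectors $u,H,F\in\mathcal H$. For $\mathbf y=(y_1,\dots,y_k)$ put $A(\mathbf y)=A(y_k)\cdots A(y_1)$ and
$$
p_k(\mathbf y)=\langle H,A(\mathbf y)u\rangle,\qquad r_k(\mathbf y)=\langle F,A(\mathbf y)u\rangle .
$$
We require that the $p_k$ be the joint densities of a process, with $p_0=1$, and that $|r_k|\le p_k$. The output is $\hat f_k=r_k/p_k$, with $0/0=0$.

The normalized state $a(k)=A(\mathbf y)u/p_k(\mathbf y)$ obeys
$$
a(k+1)=\frac{A(y_{k+1})a(k)}{\langle H,A(y_{k+1})a(k)\rangle},\qquad \hat f_k=\langle F,a(k)\rangle . \tag{2}
$$
In finite dimension this is the compact form of RNNSM [14, (27)]. Definition 1 asks that its denominator be a predicted density for $y_{k+1}$.

**Assumption 1 (size $M\ge1$).** *We have $\|u\|,\|H\|,\|F\|\le M$, and for all $k\ge0$ and $v\in\mathcal H$,*
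$$
\int\|A(y)\|_{HS}\,dy\le M,\qquad \int\|A(y_1,\dots,y_k)v\|\,dy_1\cdots dy_k\le M\|v\| . \tag{3}
$$

We denote this class by $\mathcal C_M$. The second bound in (3) reflects conservation of probability. The first excludes long deterministic counters, which would defeat every finite training horizon.

**Proposition 1.** *(i) Consider a hidden Markov model on any state space. Suppose that, with respect to a probability measure $\nu$, its initial density and all transition densities $P(\cdot|x)$ have $L^2(\nu)$ norm at most $b$. Suppose also that $g(y|x)\le\bar g(y)$ with $\int\bar g\le b$. Then its exact filter belongs to $\mathcal C_{b^2}$.*

*(ii) In (1), suppose that $|\varphi(x)|\le\alpha|x|+b$ with $\alpha<1$, that $b^{-1}I\le\Gamma\Gamma^\top\le bI$, that $h$ has polynomial growth, and that $x_0$ is a nondegenerate Gaussian vector. Then the exact filter belongs to $\mathcal C_M$ for some $M$.*

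Part (ii) covers the three systems tested in [14]. In part (i), $M$ does not limit the memory, as a slowly switching two-state chain shows. The proof of (i) also applies, with the same $M$, to the Galerkin projection onto the indicator functions of any finite partition.

From now on, $\mathcal S$ is the true filter and $\mathcal S'$ is the learned one. Both are driven by observations with densities $p_k$, and
$$
\mathcal E_k=\mathbb E|\hat f_k-\hat f_k'| .
$$
Stability is needed only for statements about the whole timeline.

**Assumption 2 (memory $\tau\ge1$).** *For all $s\ge1$ and $k\ge2s$, the window $\mathbf w=(y_{k-s+1},\dots,y_k)$ satisfies:*

*(a) $\mathbb E|\hat f_k-\hat f_s(\mathbf w)|+\mathbb E|\hat f'_k-\hat f'_s(\mathbf w)|\le6e^{-s/\tau}$;*

*(b) the laws of $\mathbf w$ and $(y_{s+1},\dots,y_{2s})$ differ by at most $6e^{-s/\tau}$ on every event.*

Part (a) says that restarting either filter $s$ steps ago has little effect. Part (b) says that the observations become stationary. A larger prefactor can be absorbed by increasing $\tau$. For two hidden Markov models with positive likelihoods and $\lambda\le P(x'|x)\le\lambda^{-1}$, the assumption holds with $\tau=\lambda^{-2}$ [4, Section 4.3].

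## 3 Training with the Normalization Constant

The loss in [14] is the squared error of the output. We add the negative logarithm of the denominator in (2):
$$
\mathbb E\Big[\sum_{j=0}^{K-1}|f(x_j)-\hat f'_j|^2-\sum_{j=1}^{K-1}\log\langle H',A'(y_j)a'(j-1)\rangle\Big]. \tag{4}
$$
This uses the same training data, and the recursion computes the denominator anyway. The excess of (4) over its value at the true filter is
$$
\mathcal L_K=\mathcal L_K^\circ+\mathrm{KL}(p_{K-1}\,\|\,p'_{K-1}),\qquad 
\mathcal L_K^\circ=\sum_{j<K}\mathbb E|\hat f_j-\hat f'_j|^2 . \tag{5}
$$
We take (5) as the definition for an arbitrary pair $\mathcal S,\mathcal S'$.

**Definition 2.** The *training horizon* $K^*(\epsilon,\tau)$ is the least $K$ such that every pair in $\mathcal C_M$ with memory $\tau$ and $\mathcal L_K=0$ satisfies $\sup_k\mathcal E_k\le\epsilon$. We define $K^\circ(\epsilon,\tau)$ in the same way with $\mathcal L_K^\circ$ in place of $\mathcal L_K$.

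We also consider a class of fixed dimension. Let $\mathcal G_d$ consist of the exact filters of (1) with $\Gamma=I$, $x_0\sim N(0,I)$, and measurable maps $\varphi:\mathbb R^d\to[-1,1]^d$ and $h:\mathbb R^d\to[-1,1]^m$. Replacing $\mathcal C_M$ by $\mathcal G_d$ in the definition of $K^*$ gives $K_d^*(\epsilon,\tau)$.

## 4 Convergence Analysis

The first main result does not use stability.

**Theorem 1.** *For $M\ge1$ and $0<\theta<1$ there are constants $C,D$, depending only on $M$ and $\theta$, such that for all $\mathcal S,\mathcal S'\in\mathcal C_M$, $K\ge1$ and $k\ge0$,*
$$
\mathcal E_k+\|p_k-p_k'\|_1\le C(k+1)^D\big(\mathcal L_K+K^{-K}\big)^{\theta/2}. \tag{6}
$$

The second determines the training horizon.

**Theorem 2.** *Fix $M\ge6$ and the observation dimension $m$.*

*(i) For every fixed $\tau\ge1$, as $\epsilon\to0$,*
$$
K^*(\epsilon,\tau)=(2+o(1))\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)} .
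$$

*(ii) $K^*(\epsilon,\tau)\asymp\varrho(\tau/\epsilon)$, uniformly over $\tau\ge1$ and $\epsilon\le1/2$ with $\tau/\epsilon$ large.*

*(iii) $c\,\tau/\log\tau\le K^\circ(1/2,\tau)\le C\tau$ for large $\tau$.*

*(iv) For fixed $d$ and $\tau\ge1$, $K^*_d(\epsilon,\tau)\asymp\varrho(1/\epsilon)^{d/(d+1)}$ as $\epsilon\to0$.*

We first control an exponentially discounted error, then remove the discount at a polynomial cost, and finally use stability.

### 4.1 Extrapolation without stability

We begin by making the error linear. Put $B=2M$, and choose a probability density $\omega$ with $\|A(y)\oplus A'(y)\|_{HS}\le B\omega(y)$. On $\mathcal H\oplus\mathcal H'$, and for $\omega(y)>0$, define
$$
T(y)=\frac{A(y)\oplus A'(y)}{\omega(y)},\qquad 
\ell(v,v')=\big(\langle H,v\rangle-\langle H',v'\rangle,\ \langle F,v\rangle-\langle F',v'\rangle\big).
$$
We write $u$ for $(u,u')$ and $T_k=T(y_k)\cdots T(y_1)$. Let $\mathbb E_0$ denote expectation when the $y_j$ are independent with density $\omega$. Assumption 1 gives
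$$
\|u\|,\|\ell\|\le B,\qquad \|T(y)\|_{HS}\le B,\qquad \mathbb E_0\|T_kv\|\le B\|v\|\quad\text{for all }k,v. \tag{7}
$$
Since $p_k(\hat f_k-\hat f_k')=(r_k-r_k')+(p_k'-p_k)\hat f_k'$ and $|\hat f'_k|\le 1$,
$$
\mathcal E_k+\|p_k-p'_k\|_1\le3\,\mathbb E_0\|\ell T_ku\| . \tag{8}
$$

The next three lemmas hold for any $T,u,\ell$ satisfying (7) with $B\ge1$, where $\ell$ may take values in any Hilbert space. They concern the discounted errors
$$
\delta_K^2=\sum_{j<K}(2B)^{-2j}\,\mathbb E_0\|\ell T_ju\|^2,\qquad \delta=\delta_\infty .
$$

**Lemma 1.** *For every $K\ge1$, $\ \delta^2\le16B^4\big(e^{5K}\delta_K^2+K^{-K}\big)$.*

**Lemma 2.** *For $0<\theta<1$ there are $C,D$, depending only on $B$ and $\theta$, such that $\mathbb E_0\|\ell T_ku\|\le C(k+1)^D\delta^\theta$ for all $k$.*

**Lemma 3.** *Suppose that $T(y)=Q(y)J$, where $\|Q(y)\|\le B$ and $J$ is compact with singular values $\sigma_1\ge\sigma_2\ge\cdots$. If $\delta_K=0$, then $\delta\le2B^2\sigma_1\cdots\sigma_K$.*

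Lemma 2 is the central step: the definition of $\delta$ alone gives only the exponential bound $(2B)^k\delta$.

*Proof of Theorem 1.* Let $j<K$, and let $\bar p_j,\bar p'_j$ be the densities $p_j,p'_j$ divided by $\omega(y_1)\cdots\omega(y_j)$. Both are at most $M^2B^j$. Moreover,
$$
\int\big(\sqrt{p_j}-\sqrt{p'_j}\big)^2\le\mathrm{KL}(p_j\|p'_j)\le \mathrm{KL}(p_{K-1}\|p'_{K-1}).
$$
Therefore
$$
\mathbb E_0\|\ell T_ju\|^2\le\mathbb E_0\big[3(\bar p_j-\bar p_j')^2+2\bar p_j^2(\hat f_j-\hat f_j')^2\big]\le12M^2B^j\mathcal L_K ,
$$
and summing gives $\delta_K^2\le4B^2\mathcal L_K$.

Put $\Lambda=\mathcal L_K+K^{-K}$. The left side of (6) is at most $4$, so we may assume $\Lambda<1$. Let $n\le K$ be the least positive integer with $n^{-n}\le\Lambda$. Then $(n-1)^{n-1}<1/\Lambda$, so $e^{5n}\le C_\eta\Lambda^{-\eta}$ for every $\eta>0$. Lemma 1 with horizon $n$ gives $\delta^2\le C\Lambda^{1-\eta}$. Choose $1-\eta=\sqrt\theta$, apply Lemma 2 with exponent $\sqrt\theta$, and use (8). □

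The same lemmas describe the basis of RNNSM. Let $V_K$ be the closed span of the vectors $A(\mathbf y)u$ with $\mathbf y$ of length less than $K$. This is the space that [14] approximates by truncating the likelihood.

**Corollary 1.** *For $\mathcal S\in\mathcal C_M$ and $0<\theta<1$,*
$$
\mathbb E\operatorname{dist}(a(k),V_K)\le C(k+1)^DK^{-\theta K/2}.
$$

*Proof.* Construct $T$ from $A$ alone, and let $\ell$ be the orthogonal projection onto $V_K^\perp$. Then $\delta_K=0$, and the left side is at most $\mathbb E_0\|\ell T_ku\|$. Apply Lemmas 1 and 2. □

**Remark 1.** A qualitative statement of this kind, for all $k$, is Lemma 1 of [14]. Its proof applies stability to the filters at two different times. These are driven by different observations, so that step does not follow from stability. We use no result of [14].

### 4.2 Extrapolation to the whole timeline

Suppose that Assumption 2 holds, and let $k\ge2s$. Use (a) to restart both filters, (b) to move the window back to time $2s$, and (a) once more. Since $0\le|\hat f_s-\hat f'_s|\le2$, this gives
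$$
\sup_k\mathcal E_k\le\max_{k\le2s}\mathcal E_k+24e^{-s/\tau}. \tag{9}
$$

**Corollary 2.** *Under Assumptions 1 and 2, for $0<\theta<1$ there are $C,D$, depending only on $M$ and $\theta$, such that*
$$
\sup_{k\ge0}\mathcal E_k\le C\tau^D\big(\mathcal L_K+K^{-K}\big)^{\theta/2}. \tag{10}
$$

*Proof.* Assume again that $\Lambda<1$. Take $s=\lceil\tau\log(e/\Lambda)\rceil$ in (9), and apply Theorem 1 with an exponent in $(\theta,1)$. The larger exponent absorbs the power of $\log(e/\Lambda)$. □

*Proof of the upper bounds in Theorem 2.* If $\mathcal L_K=0$, then (10) is at most $\epsilon$ as soon as
$$
K\log K\ge\frac2\theta\,\log\frac{C\tau^D}{\epsilon}.
$$
Taking $\theta=1/2$ proves (ii). Letting $\epsilon\to0$ and then $\theta\to1$ proves (i). For (iii), use (9) with $s=\lceil\tau\log48\rceil$ and $K=2s+1$.

For (iv), let $\gamma=N(0,I_d)$ and work in $L^2(\gamma)$. The transition density is $e^{z\cdot x'-|z|^2/2}$ with $z=\varphi(x)$, and its squared norm is $e^{|z|^2}\le e^d$. The likelihoods have a common integrable envelope $\bar g$. Hence Proposition 1(i) applies. We may take $\omega$ proportional to $\bar g$, and Lemma 3 then applies with $J=P\oplus P'$.

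The Hermite components of $e^{z\cdot x'-|z|^2/2}$ of degree at least $n$ have total squared norm
$$
\sum_{i\ge n}\frac{|z|^{2i}}{i!}\le \frac{e^dd^n}{n!}.
$$
Polynomials of degree less than $n$ form a space of dimension at most $n^d$. Hence $\sigma_{2n^d+1}^2\le e^dd^n/n!$, and so $\sigma_j\le C\exp(-cj^{1/d}\log j)$.

If $\mathcal L_K=0$, Lemma 3 now gives $\delta\le C\exp(-cK^{1+1/d}\log K)$. By Lemma 2, (8) and (9), as in Corollary 2,
$$
\sup_k\mathcal E_k\le C\tau^D\exp(-cK^{1+1/d}\log K).
$$
This is at most $\epsilon$ for $K\ge C\varrho(1/\epsilon)^{d/(d+1)}$. □

## 5 Examples and Lower Bounds

The four examples below complete the proof of Theorem 2. We take $m=1$, since further observation coordinates can be pure noise. In every example the true observations are independent $N(0,1)$ variables, so Assumption 2(b) holds trivially.

### 5.1 Example 1: the constant 2

Let $K\ge8$, $\alpha=K^{-1/2}$ and $h=0$. The state lies in $\{-1,1\}^K$ and is initially uniform. Given $x_k$, the coordinates of $x_{k+1}$ are independent, with means
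$$
\pm\alpha,\quad \alpha x_k^{(1)},\quad\dots,\quad \alpha x_k^{(K-1)} .
$$
The two signs define $\mathcal S$ and $\mathcal S'$. Let $f(x)=x^{(K)}$.

With respect to the uniform measure, each transition density has squared norm $(1+\alpha^2)^K\le e$. Both filters therefore lie in $\mathcal C_6$. Their outputs are $\pm K^{-K/2}1_{\{k\ge K\}}$. Since $K^{-K/2}\le e^{-K}$, the pair has memory $1$.

We have $\mathcal L_K=0$, but $\mathcal E_k=2K^{-K/2}$ for all $k\ge K$. Hence $K^*(\epsilon,\tau)>K$ whenever $K^{K/2}\le1/\epsilon$. This proves (i). It also shows that Theorem 1 fails for $\theta>1$.

### 5.2 Example 2: dependence on the memory

Let $K\ge2$. Consider a chain on $\{0,\dots,K-1,\star\}$ started at $0$. From $j<K$ it moves to $j+1$ with probability $1/K$, where state $K$ means $\star$, and otherwise it returns to $0$. From $\star$ it returns to $0$ with probability $q$, and otherwise it stays. Let $h$ be constant off $\star$, and let $f=\pm1_\star$.

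We first check that the filter lies in $\mathcal C_6$ for every $q\in[0,1]$. Use the norm
$$
\|v\|^2=\sum_{j<K}K^jv_j^2+v_\star^2,\qquad\text{for which}\quad \|v\|_1\le\sqrt3\,\|v\| .
$$
Then $\|u\|,\|H\|,\|F\|\le\sqrt3$. Write $P=P_1+P_2$, where $P_2$ contains the moves into $\{0,\star\}$. The two ranges are orthogonal, and
$$
\|P_1\|\le K^{-1/2},\qquad \|P_1\|_{HS}^2\le1,\qquad \|P_2\|_{HS}^2\le3 .
$$
There are at most two observation densities, so $\int\|A(y)\|_{HS}\,dy\le4$. Moreover,
$$
\int\|A(y)v\|\,dy\le K^{-1/2}\|v\|+\|v\|_1,\qquad \int\|A(y)v\|_1\,dy\le\|v\|_1 .
$$
Iteration gives the second bound in (3), with constant $\sqrt3/(1-2^{-1/2})<6$.

Now take $h=0$ and $q=1/\tau$, where $\tau\ge K^K$. The two signs of $f$ define $\mathcal S$ and $\mathcal S'$. The state $\star$ cannot be reached before time $K$, so $\mathcal L_K=0$. Every state jumps to $0$ with probability at least $1/\tau$, so the pair has memory $\tau$.

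The stationary weights are proportional to $K^{-j}$ for $j<K$, and to $\tau K^{-K}\ge1$ for $\star$. Thus $\star$ has stationary probability at least $1/3$, and $\lim_k\mathcal E_k\ge2/3$. Hence $K^*(1/2,\tau)>K$ whenever $K^K\le\tau$. Since $\max(\tau,1/\epsilon)\ge\sqrt{\tau/\epsilon}$, Examples 1 and 2 together prove (ii).

### 5.3 Example 3: fitting only the output

Let $\mathcal S$ have one state, with $h=0$ and $f=0$. Let $\mathcal S'$ be the filter of Example 2 with $K\ge3$, $q=0$, $f=1_\star$, $h(\star)=0$, and $h=1$ elsewhere. Both outputs vanish before time $K$, so $\mathcal L_K^\circ=0$.

Let $g_i$ be the density of $N(i,1)$. For $k\ge K$, the path that goes straight to $\star$ gives the first of the bounds
$$
r_k'\ge K^{-K}\prod_{j=1}^{K-1}g_1(y_j)\prod_{j=K}^kg_0(y_j),\qquad p'_k-r'_k\le\prod_{j=1}^kg_1(y_j).
$$
Also $1-\hat f_k'\le((p'_k-r'_k)/r'_k)^{1/2}$ and $\int\sqrt{g_0g_1}=e^{-1/8}$. If $\tau\ge4K\log K+K$, it follows that for all $k$,
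$$
\mathbb E(1-\hat f'_k)\le\min\{1,K^{K/2}e^{-(k-K)/8}\}\le e^{1-k/\tau}.
$$
The same bound at time $s$ applies to the restarted filter. Since $2e<6$, the pair has memory $\tau$. However, $\mathcal E_k\to1$. Hence $K^\circ(1/2,\tau)>K$, which proves (iii).

### 5.4 Example 4: Gaussian systems of fixed dimension

Let $n\ge3$ and $N=n^d$. List the grid $\{0,\frac1n,\dots,\frac{n-1}n\}^d$ as $z_0=0,z_1,\dots,z_{N-1}$, with indices taken modulo $N$. Let $\gamma_i$ be the Gaussian law with mean $z_i$ and identity covariance. There are functions $\psi_i$ with
$$
\int\psi_i\,d\gamma_j=1_{\{i=j\}},\qquad |\psi_i|\le(2n)^{2nd}. \tag{11}
$$

To see this for $d=1$, note that $\int e^{\mathrm i lx/n}\,d\gamma_j=e^{-l^2/(2n^2)}t_j^{\,l}$ for $0\le l<n$, where $t_j=e^{\mathrm ij/n^2}$. The nodes $t_j$ are at least $1/(2n^2)$ apart. The coefficients $c_{il}$ of their Lagrange polynomials therefore satisfy $\sum_l|c_{il}|\le(4n^2)^{n-1}$. Take $\psi_i(x)=\operatorname{Re}\sum_lc_{il}e^{l^2/(2n^2)}e^{\mathrm ilx/n}$. For general $d$, take tensor products.

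Put $\eta=(2N)^{-1}(2n)^{-2nd}$ and
$$
q_i=\frac1N+\eta\Big(\psi_{i-1}-\frac1N\sum_j\psi_j\Big).
$$
These functions are nonnegative and sum to $1$. The Dvoretzky–Wald–Wolfowitz theorem [7] states that, for any such finite family and finitely many atomless finite measures $\gamma_j$, there is a measurable partition $(\Omega_i)$ with $\gamma_j(\Omega_i)=\int q_i\,d\gamma_j$ for all $i,j$.

Define $\mathcal S$ by $\varphi=z_i$ on $\Omega_i$, and $\mathcal S'$ by $\varphi'=0$. In both systems let $h=0$ and $f=\eta(\psi_{N-2}-\psi_{N-1})$. By (11), $\gamma_j(\Omega_i)=(1-\eta)/N+\eta1_{\{i=j+1\}}$. Under $\mathcal S$, the law of $x_k$ is therefore
$$
\eta^k\gamma_k+(1-\eta^k)\frac1N\sum_j\gamma_j .
$$
Thus $\hat f_k=0$ for $k<N-2$, $\hat f_{N-2}=\eta^{N-1}$, and $|\hat f_k|\le\eta^{k+1}$ for all $k$. Also $\hat f'_k=0$ for all $k$.

The pair has memory $1$ and $\mathcal L_{N-2}=0$, while $\sup_k\mathcal E_k\ge\exp(-Cn^{d+1}\log n)$. Taking $n=\lfloor c\varrho(1/\epsilon)^{1/(d+1)}\rfloor$ proves (iv). □

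### 5.5 Discussion

In Examples 1 and 2, the whole training sequence $(y_j,f(x_j))_{j<K}$ has the same law in both systems. Those lower bounds therefore hold for every method that learns from these data.

A short horizon has a price in training accuracy, since (10) asks for an excess loss that is polynomially small in $\tau$. Some such dependence is necessary. Take a chain on $\{0,\star\}$, started at $0$, with switching probability $1/\tau\le1/2$, $h=0$ and $f=\pm1_\star$. Then $\mathcal L_K\le4K^3/\tau^2$, while $\mathcal E_k\to1$.

Our results concern the population loss and recursions of the form (2). They do not cover the generic ReLU cell used in the experiments of [14]. For fixed $\theta$, the proof gives an exponent $D$ polynomial in $M$. The constant $M$ can itself be large, for example exponential in $d$ for a product system. Finally, the drift in Example 4 is measurable but not smooth.

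## 6 Detailed Proofs

In Sections 6.1–6.3, put $S=T/(2B)$ and $S_t=T_t/(2B)^t$, so that $\|S(y)\|_{HS}\le1/2$. Define the observability Gramians
$$
G_j=\sum_{t<j}\mathbb E_0[S_t^*\ell^*\ell S_t],\qquad G=G_\infty .
$$
They increase with $j$, and they satisfy $\|G\|\le\frac43B^2$, $\delta_j^2=\langle G_ju,u\rangle$, and
$$
G_{j+1}=\ell^*\ell+\mathbb E_0[S^*G_jS]. \tag{12}
$$

### 6.1 Proof of Lemma 1

Let $\kappa=4K$ and $\Pi_j=I-(I+\kappa^jG_j)^{-1}$. Inversion reverses the operator order, so $0=\Pi_0\le\Pi_1\le\dots\le I$. Also $\Pi_j\le\kappa^jG_j$. Put
$$
\Delta_j=\Pi_j-\Pi_{j-1},\qquad \beta_j=\mathbb E_0\operatorname{tr}(S^*\Delta_jS),\qquad s_j=\beta_j+\kappa^{-1}.
$$
Since $\sum_j\Delta_j\le I$, we have $\sum_j\beta_j\le1/4$, and hence $\sum_{j=1}^Ks_j\le1/2$.

Split a vector $v$ as $v_1+v_2$, with $v_1=\Pi_{j+1}v$. The functional calculus gives
$$
\|v_1\|^2+\kappa^{j+1}\langle G_{j+1}v_2,v_2\rangle=\langle\Pi_{j+1}v,v\rangle .
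$$
By $\Delta_j\le\kappa^jG_j$ and (12),
$$
\big(\mathbb E_0\|\Delta_j^{1/2}Sv\|^2\big)^{1/2}\le\beta_j^{1/2}\|v_1\|+\kappa^{-1/2}\big(\kappa^{j+1}\langle G_{j+1}v_2,v_2\rangle\big)^{1/2}.
$$
The Cauchy–Schwarz inequality now yields
$$
\mathbb E_0\langle\Delta_jSv,Sv\rangle\le s_j\langle\Pi_{j+1}v,v\rangle . \tag{13}
$$

The numbers $X_j=\sum_{t\ge0}\mathbb E_0\langle\Pi_jS_tu,S_tu\rangle$ are nondecreasing and at most $\frac43B^2$. For $j\le K$, separate the term $t=0$, write $\Pi_j=\sum_{i\le j}\Delta_i$, and apply (13):
$$
X_j\le\kappa^j\delta_K^2+\sum_{i=1}^js_iX_{i+1}\le\kappa^j\delta_K^2+\tfrac12X_j+s_jX_{j+1}.
$$
Thus $X_j\le2\kappa^j\delta_K^2+2s_jX_{j+1}$. By the arithmetic–geometric mean inequality, $\prod_{i=1}^n2s_i\le n^{-n}\le1/n!$ for $1\le n\le K$. Iterating from $j=1$ to $j=K$ gives
$$
X_1\le2\kappa e^{\kappa}\delta_K^2+\tfrac43B^2K^{-K}.
$$
Finally, $\Pi_1\ge\kappa\,\ell^*\ell/(1+\kappa B^2)\ge\ell^*\ell/(2B^2)$, so $\delta^2\le2B^2X_1$. The lemma follows because $K\le e^K$. □

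### 6.2 Proof of Lemma 2

The case $\delta=0$ is immediate, so assume $\delta>0$. We sort directions into levels according to how visible they are through $\ell$. The Hilbert–Schmidt bound makes all but boundedly many levels strongly damped. On the remaining levels we use the last bound in (7).

**Step 1: an algebra of kernels.** A *kernel of length $t$* is a bounded measurable operator-valued function $X(y_1,\dots,y_t)$, with seminorm
$$
|X|=\sup_{\|v\|\le1}\mathbb E_0\|Xv\| .
$$
Ordinary operators are kernels of length $0$. The product $XX'$ applies $X'$ to a first group of variables and then $X$ to a fresh group. Lengths add, and $|XX'|\le|X||X'|$ by Fubini's theorem.

Fix $k$. We work with formal sums of kernels of lengths $0,\dots,k$, and discard longer terms in products. The seminorm of a sum is the sum of the seminorms over the lengths, and it is again submultiplicative.

If $X$ has no term of length $0$, then $(1-X)^{-1}=\sum_{t\le k}X^t$. For two such elements, the Neumann series gives
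$$
|(1-X)^{-1}|\le b\ \text{ and }\ |X'|\le\frac1{2b}\quad\Longrightarrow\quad|(1-X-X')^{-1}|\le2b . \tag{14}
$$
Regard $T$ as a kernel of length $1$, and put $Y=(1-T)^{-1}=\sum_{t\le k}T_t$. By (7), $|Y|\le B(k+1)$.

**Step 2: levels.** Let $W=(G+\delta^2I)^{1/2}$. By (7) and (12),
$$
\delta I\le W\le2B^2I,\quad \|Wu\|\le2B\delta,\quad\|\ell v\|\le\|Wv\|,\quad \mathbb E_0\|WTv\|^2\le4B^2\|Wv\|^2. \tag{15}
$$
For $i\in\mathbb Z$, let $\Pi_i$ be the spectral projection of $W$ for $[2^i,2^{i+1})$. Only finitely many are nonzero. Put $U=\sum_i2^{\theta i}\Pi_i$, and write $\tilde X=UXU^{-1}$ for any $X$.

The operator $U$ is a function of $W$ with $\frac12W^\theta\le U\le W^\theta$. Hence (15) gives $\|\ell U^{-1}\|\le4B^2$ and $\|Uu\|\le\delta^{\theta-1}\|Wu\|\le2B\delta^\theta$. Therefore
$$
\mathbb E_0\|\ell T_ku\|\le8B^3\,|\tilde Y|\,\delta^\theta . \tag{16}
$$
It remains to bound $|\tilde Y|$ by a polynomial in $k$, independently of $\delta$.

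For a kernel of length $1$, let $|X|_2=\sup_{\|v\|\le1}(\mathbb E_0\|Xv\|^2)^{1/2}$, so that $|X|\le|X|_2$. The last inequality in (15) and the Hilbert–Schmidt bound give
$$
|\Pi_iT\Pi_j|_2\le4B\,2^{-(i-j)},\qquad\sum_i|\Pi_iT|_2^2\le B^2 . \tag{17}
$$
Blocks on one diagonal have orthogonal domains and orthogonal ranges. Summing over the diagonals,
$$
|\tilde X|\le\sum_{l\in\mathbb Z}2^{\theta l}\sup_j|\Pi_{j+l}X\Pi_j|_2 . \tag{18}
$$

Define $R(\eta)=\sum_{l\in\mathbb Z}2^{\theta l}\min\{\eta,4B2^{-l}\}$. Since $0<\theta<1$, we have $R(\eta)\le C_\theta B^\theta\eta^{1-\theta}$. Fix $\eta>0$, depending only on $B$ and $\theta$, with $R(\eta)\le1/2$, and put $R=R(B)\ge1$.

Call level $i$ *heavy* if $|\Pi_iT|_2>\eta$. By (17), there are at most $n=\lceil B^2/\eta^2\rceil$ heavy levels. Let $\Pi$ be the sum of their projections, and $\Pi^\perp=I-\Pi$. By (17) and (18),
$$
|\tilde T|\le R,\qquad|\Pi^\perp\tilde T|\le\tfrac12 .
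$$

**Step 3: eliminating the other levels.** We take a Schur complement. Put
$$
Z=(1-\Pi^\perp T)^{-1},\qquad X=\Pi TZ\Pi .
$$
Then $|\tilde Z|\le2$ and $|\tilde X|\le2R$. From $1-T=(1-\Pi TZ)(1-\Pi^\perp T)$ we obtain
$$
Y=Z+Z(1-X)^{-1}\Pi TZ . \tag{19}
$$
Because $\Pi Z=\Pi$, this implies $(1-X)^{-1}=\Pi^\perp+\Pi Y\Pi$. Hence
$$
|(1-X)^{-1}|\le b:=1+B(k+1).
$$
The element $X$ has at most $n^2$ nonzero blocks $X_{ij}=\Pi_iX\Pi_j$, and $|X_{ij}|\le2R\,2^{-\theta(i-j)}$.

**Step 4: rescaling the heavy levels.** Let $\kappa=12Rn^4b$. On the heavy levels, factor $2^{\theta i}=\alpha_i\beta_i$ into positive numbers so that, for consecutive heavy levels $j<i$,
$$
\beta_i/\beta_j=\min\{2^{\theta(i-j)},\kappa\}.
$$
Both sequences are nondecreasing, and any two of the $\beta_i$ have ratio at most $\kappa^{n-1}$. Moreover, $\alpha_i>\alpha_j$ implies $\beta_i\ge\kappa\beta_j$. Put $V=\Pi^\perp+\sum_{i\text{ heavy}}\alpha_i\Pi_i$.

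Write $X=X^\uparrow+X^\downarrow$, where $X^\uparrow$ consists of the blocks with $\alpha_i>\alpha_j$. For each of those blocks,
$$
|X_{ij}|\le\frac{\alpha_i}{\alpha_j}|X_{ij}|\le2R\,\frac{\beta_j}{\beta_i}\le\frac{2R}\kappa .
$$
Thus both $|X^\uparrow|$ and $|VX^\uparrow V^{-1}|$ are at most $1/(6n^2b)$. By (14), $|(1-X^\downarrow)^{-1}|\le2b$.

The element $(1-X^\downarrow)^{-1}$ is $\Pi^\perp$ plus heavy blocks with $\alpha_i\le\alpha_j$, because this triangular pattern is preserved by products. Conjugation by $V$ enlarges none of these blocks. Hence
$$
|V(1-X^\downarrow)^{-1}V^{-1}|\le1+2n^2b\le3n^2b .
$$
A second application of (14) gives $|V(1-X)^{-1}V^{-1}|\le6n^2b$. Conjugating by the remaining factors $\beta_i$, we obtain
$$
|(1-\tilde X)^{-1}|\le1+6n^2b\,\kappa^{n-1}\le C(k+1)^n .
$$
By (19), $|\tilde Y|\le2+4R\,|(1-\tilde X)^{-1}|$. Together with (16), this proves the lemma with $D=n$. □

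### 6.3 Proof of Lemma 3

The spaces $N_j=\ker G_j$ decrease, and $u\in N_K$. By (12) and separability, we may discard a null set of $y$ so that $S(y)N_{j+1}\subset N_j$ for all $j$.

Let $\Pi_j$ now be the orthogonal projection onto $N_j^\perp$, and let $\Delta_j=\Pi_j-\Pi_{j-1}$. The inclusions give
$$
\Pi_jS=\Pi_jS\Pi_j+\Delta_jS\Delta_{j+1}.
$$
Put $\rho_j=\sup_y\|\Delta_jS(y)\Delta_{j+1}\|$ and $X_j=(\sum_t\mathbb E_0\|\Pi_jS_tu\|^2)^{1/2}\le2B$. For $j\le K$ we have $\Pi_ju=0$, so Minkowski's inequality gives $X_j\le\frac12X_j+\rho_jX_{j+1}$. Since $\ell=\ell\Pi_1$,
$$
\delta\le BX_1\le2B^2\prod_{j=1}^K2\rho_j . \tag{20}
$$

We may assume that $\rho_1,\dots,\rho_K$ are positive. Choose any points $y_j$ and unit vectors $b_j\in\operatorname{ran}\Delta_j$ and $e_j\in\operatorname{ran}\Delta_{j+1}$. The $e_j$ are orthonormal. The $K\times K$ matrix with entries
$$
\langle b_i,2S(y_i)e_j\rangle=\langle B^{-1}Q(y_i)^*b_i,\,Je_j\rangle
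$$
vanishes for $j>i$, so its determinant is the product of its diagonal entries. The vectors $B^{-1}Q(y_i)^*b_i$ have norm at most $1$. The absolute value of the determinant is therefore at most
$$
\|Je_1\wedge\dots\wedge Je_K\|\le\sigma_1\cdots\sigma_K .
$$
Taking suprema over the choices gives $\prod_{j\le K}2\rho_j\le\sigma_1\cdots\sigma_K$. Now use (20). □

### 6.4 Proof of Proposition 1

In both parts, $u$ is the initial density, and $H$ and $F$ represent integration against $1$ and $f$.

(i) Take $\mathcal H=L^2(\nu)$. Then
$$
\|A(y)\|_{HS}\le b\,\bar g(y),\qquad\|A(y)v\|\le b\,\bar g(y)\|v\|_1,\qquad\int\|A(y)v\|_1\,dy\le\|v\|_1\le\|v\| .
$$
The first estimate gives the first bound in (3). For the other bound, use the second estimate for the last factor of $A(\mathbf y)$ and the third for the earlier factors.

(ii) Take $\mathcal H=L^2(e^{2|x|}dx)$, and fix $\beta\in(\max\{\alpha,0\},1)$. Put $n_y(x)=\|g(y|\cdot)P(\cdot|x)\|$. The Gaussian form of the two kernels and the growth of $h$ give
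$$
\int(1+|y|)^{m+1}n_y(x)^2\,dy\le C\int(1+|h(x')|)^{m+1}P(x'|x)^2e^{2|x'|}\,dx'\le Ce^{2\beta|x|}.
$$
We have $\|A(y)\|_{HS}^2=\int n_y(x)^2e^{-2|x|}\,dx$, and $(1+|y|)^{-m-1}$ is integrable. The Cauchy–Schwarz inequality in $y$ therefore gives
$$
\int\|A(y)\|_{HS}\,dy<\infty,\qquad \int n_y(x)\,dy\le Ce^{\beta|x|}.
$$
Iterating the bound on $\varphi$ shows that $\sup_k\mathbb E[e^{\beta|x_k|}\mid x_0=x]\le Ce^{\beta|x|}$. For $\mathbf y$ of length $k\ge1$, Minkowski's inequality then gives
$$
\int\|A(\mathbf y)v\|\,d\mathbf y\le C\int|v(x)|\,\mathbb E[e^{\beta|x_{k-1}|}\mid x_0=x]\,dx\le C\int|v(x)|e^{\beta|x|}\,dx\le C\|v\| . \qquad\square
$$

## 7 Conclusion

For spectral recursions of bounded size, the training trajectories can be exponentially shorter than the memory of the filter. Compactness and conservation of probability extend agreement on $K$ steps to $K^{cK}$ steps, and stability is needed only after that time. The resulting horizons are optimal in the accuracy, in the memory and, for Gaussian systems, in the exponent $d/(d+1)$.

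The gain depends on fitting the denominator of the recursion. If only the output is fitted, a mode that is invisible during training can later take over the filter. It remains open to find the best exponent $D$ in Theorem 1, and to decide whether a comparable result holds for generic recurrent cells.
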